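# THE POSSIBLE ORDERS OF AN INFINITE SHADOW PRICE IN SEMIDEFINITE AND HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study convex programs with a linear objective and with linear, second-order cone, semidefinite or hyperbolic constraints, under no constraint qualification. Suppose that the optimal value is finite and continuous along a perturbation of the right-hand side, and that the marginal value is infinite. A step $t$ then gains about $\pi t^\alpha$, and we determine exactly which orders $\alpha\in(0,1)$ occur. Linear constraints are not counted. For one matrix inequality of order $n$ they are the fractions $p/(2q)$ with $q\le 2^{n-2}$. For $N$ second-order cones they are the fractions $p/q$ with $q\le 2^N$. The coefficient $\pi$ is the value of a program which satisfies Slater's condition. We also treat several resources at once, and characterize the smallest representations of a weighted geometric mean by such constraints.

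## 1. *Introduction.*

We are concerned with the convex program

$$(P)\qquad \text{minimize } cx \ \text{ subject to }\ g^k(x)\le 0,\quad k=1,\dots,m,$$

and its perturbation function $v(e)=\inf\{cx: g(x)\le e\}$. If $e_k$ is an extra amount of the $k$-th resource, then $v(0)-v(e)$ is the gain from buying $e$. A Kuhn-Tucker vector bounds this gain by a linear function of $e$.

Wolkowicz [24] considered programs with no Kuhn-Tucker vector, and called a resource *vital* if its marginal value is infinite. An infinite price does not say what a purchase is worth, since it does not distinguish a gain of $t^{1/100}$ from a gain of $t^{99/100}$. Moreover, the test in [24] can miss the instability of a nonsmooth program. This is shown there by an example of Borwein, which has one second-order cone constraint.

We find all the orders which a shadow price can have in the following class. Each $g^k$ is the largest eigenvalue of an affine function of $x$ with respect to a hyperbolic polynomial (see Section 2). This includes affine functions (degree 1), the functions $\|Ax+b\|+ax+\beta$ (degree 2), and the largest eigenvalue of a symmetric matrix of order $n$ (degree $n$). Let $\mathbf n=(n_1,\dots,n_N)$, with $n_k\ge2$. We say that (P) has *type* $\mathbf n$ if all but $N$ of its constraints are affine, and those $N$ have degrees at most $n_1,\dots,n_N$. Throughout,

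$$n=n_1+\dots+n_N .$$

An arbitrary perturbation $B+tE$ of the constant term of a matrix inequality is covered, by writing $B+\xi E$ and adding the constraints $\xi\le t$, $-\xi\le-t$.

Suppose that $v(te)$ is finite and continuous for small $t\ge0$, and has slope $-\infty$ at $0$. Then $v(0)-v(te)\sim\pi t^\alpha$ with $0<\alpha<1$. We prove that

$$\alpha=\frac{p}{2q}\quad\text{for integers } p,q \text{ with } 1\le q\le 2^{n-2}, \tag{1.1}$$

and that every such $\alpha$ occurs for one matrix inequality of order $n$. In particular,

$$2^{1-n}\le\alpha\le 1-2^{1-n}. \tag{1.2}$$

Thus the size of a program limits how mild an instability can be, as well as how severe. More generally, we describe the possible orders for each type $\mathbf n$ by a rule which involves only midpoints. Hyperbolic constraints give no orders beyond those given by matrix inequalities of the same sizes.

For semidefinite programs, the left half of (1.2) corresponds to Sturm's error bound [22]. See [9] for optimal values, [16] for recent tightness results, and [14] for other cones. Expansions of order $1/2$ are known under directional regularity and second-order conditions [6]. Rationality of $\alpha$ follows from Puiseux's theorem, but estimates by algebraic degree are exponential in $n^2$; cf. [2]. Closest to our work is that of Pataki and Touzov [17], who derive one-sided growth estimates with rational exponents from the $2\times2$ minors of a facial reduction sequence. To our knowledge, neither (1.1) nor the right half of (1.2) was known.

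Our results also bound the size of representations. For a reduced fraction $p/q\in(0,1)$, the set $\{(t,\gamma):t\ge0,\ \gamma\le t^{p/q}\}$ can be represented with $\lceil\log_2q\rceil$ inequalities $x^2\le yz$ among the variables [15], [23]. Smallest representations of this special form, for general weighted geometric means, are studied in [3], [23] by means of Reznick's mediated sets [19]. For arbitrary semidefinite representations, the degree method of [12] gives a lower bound of order $\sqrt{\log q}$. We find the exact minimum. We also show that the special form uses the fewest cones among all second-order cone representations.

Several ideas in the proof come from elsewhere. Rescaling the coefficients of Hahn series is used in [5] to show that certain sets have no semidefinite representation. Midpoint inequalities describe generic tropical spectrahedra [1]. Restrictions on the monomials of stable polynomials appear in [8], [10].

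Section 2 collects preliminaries. Section 3 shows how to change the exponents of a feasible curve. The main results are in Section 4.

## 2. *Preliminaries.*

We write $uw$ for the dot product, and set $y^u=\prod_j y_j^{u_j}$ and $yt^s=(y_jt^{s_j})_j$.

A real homogeneous polynomial $h$ on a finite-dimensional space $Z$ is *hyperbolic* with respect to a point $\mathbf 1$ if $h(\mathbf 1)\ne0$ and $\lambda\mapsto h(\lambda\mathbf 1-z)$ has only real roots for every $z\in Z$. These roots are the *eigenvalues* of $z$, and $\lambda_{\max}(z)$ is the largest. The *cone* $\Lambda$ of $h$ consists of the points whose eigenvalues are all positive. For constant $h$ it is $Z$.

By [13], [18], $\Lambda$ is an open convex cone and a connected component of $\{h\ne0\}$. Its closure consists of the points with nonnegative eigenvalues. Also, $h$ is hyperbolic with respect to each point of $\Lambda$, with the same cone. Hence, for a nonempty open convex cone $C$,

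$$h \text{ is hyperbolic with a cone containing } C \iff h \text{ has no zero in } Z+iC . \tag{2.1}$$

By Hurwitz's theorem, the absence of zeros in $Z+iC$ passes to any nonzero limit of polynomials of bounded degree.

A *cone of type* $\mathbf n$ is a nonempty intersection of the cones of finitely many hyperbolic polynomials $h_k$, where $\deg h_k\le n_k$ for $k\le N$ and $\deg h_k\le1$ otherwise. It is the cone of $\prod h_k$.

The following two reductions are standard forms of facial reduction; cf. [7], [18].

PROPOSITION 2.1. (a) *Let $h_k$ be hyperbolic with cone $\Lambda_k$, let the maps $A_k$ be linear, and let $K=\{z:A_kz\in\overline{\Lambda_k}\text{ for all }k\}$. Then there are hyperbolic polynomials $\tilde h_k$ on $Z=\operatorname{span}K$, with $\deg\tilde h_k\le\deg h_k$, whose cones intersect in the relative interior $\operatorname{ri}K$.*

(b) *Let $h$ be hyperbolic with cone $\Lambda$, and let $d\in\overline\Lambda$. Let $h^d(z)$ be the coefficient of the highest power of $\rho$ in $h(z+\rho d)$. Then $h^d$ is invariant under translation by $d$, and is hyperbolic with cone $\Lambda+\mathbb Rd$.*

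*Proof.* (a) On $Z$ write $h_k(A_kz+\rho\mathbf 1)=\rho^\mu\tilde h_k(z)+O(\rho^{\mu+1})$, with $\tilde h_k\not\equiv0$. For $\rho=i\varepsilon$, $\varepsilon>0$, the left side has no zero in $Z+i\operatorname{ri}K$. Let $\varepsilon\downarrow0$. By (2.1), $\tilde h_k$ is hyperbolic with a cone $\tilde\Lambda_k\supset\operatorname{ri}K$.

On $\tilde\Lambda_k$ exactly $\mu$ eigenvalues of $A_kz$ vanish. The others are positive on $\operatorname{ri}K$, and so by continuity on all of $\tilde\Lambda_k$. Thus the open set $\bigcap\tilde\Lambda_k$ lies in $K$, and equals $\operatorname{ri}K$.

(b) Invariance is clear. Taking $\rho=i\sigma$ with $\sigma\to+\infty$ and using (2.1), we see that $h^d$ is hyperbolic with a cone containing $\Lambda$, and hence $\Lambda+\mathbb Rd$. Let $z$ be in that cone and $\bar z\in\Lambda$. Then $h^d$ has no zero on the segment $[\bar z,z]$. So $h$ has none on $[\bar z,z]+\rho d$ for large $\rho$, and $z+\rho d\in\Lambda$. □

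In (P) we have $g^k(x)=\lambda_{\max}(A_kx+b_k)$. Fix directions $e^1,\dots,e^r\in\mathbb R^m$, and let $\Lambda$ be the relative interior of the cone

$$\Big\{z=(\tau_0,\tau,x):\ \tau_0\ge0,\ \ \lambda_{\max}(A_kx+\tau_0b_k)\le\sum_{i=1}^r\tau_ie^i_k\ \text{ for all }k\Big\}.$$

If (P) has type $\mathbf n$, then so does $\Lambda$, in its span $Z$, by Proposition 2.1(a). If the perturbed program is feasible for all parameters near $\tau$, then

$$v\Big(\sum\tau_ie^i\Big)=\inf\{cx:(1,\tau,x)\in\Lambda\}. \tag{2.2}$$

Indeed, the slice over $(1,\tau)$ then meets $\Lambda$, so $\Lambda$ is dense in it [20, Theorems 6.6 and 6.1].

For semialgebraic functions, Puiseux expansions and Tarski's transfer principle we refer to [4]. Let $\mathbb H$ be the field of *Hahn series* $\eta=\sum c_sT^s$, with real coefficients, real exponents and well-ordered support. The *order* of $\eta\ne0$ is its least exponent, and its sign is that of the corresponding coefficient. This field is real closed; see [11].

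A real semialgebraic convex cone $\Lambda$ therefore defines, by the same formula, a convex cone $\Lambda_{\mathbb H}$ over $\mathbb H$. For real $\rho>0$, the map

$$\sigma_\rho:\ \sum c_sT^s\mapsto\sum c_s\rho^sT^s \tag{2.3}$$

is an automorphism of the ordered field which fixes $\mathbb R$. So it preserves $\Lambda_{\mathbb H}$. If a finite sum $\sum T^{s_j}b_j$, with real vectors $b_j$, lies in $\Lambda_{\mathbb H}$, then $\sum t^{s_j}b_j\in\Lambda$ for small real $t>0$. This is because each defining polynomial takes the sign of its lowest term.

Let $\Delta$ be a finite set in a real vector space. Following [19], but with no integrality condition, we call a finite set $S$ *mediated over* $\Delta$ if each point of $S\setminus\Delta$ is the midpoint of two distinct points of $S$. The extreme points of such a set lie in $\Delta$.

We call a point $a$ *$\mathbf n$-mediated over* $\Delta$ if there are sets $W_1,\dots,W_N$, with $|W_k|\le n_k$, such that

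(2.4) each point of $(\{a\}\cup W_1\cup\dots\cup W_N)\setminus\Delta$ is the midpoint of two distinct points of a single $W_k$.

Points of $\Delta$ qualify trivially. Let $F(\mathbf n)$ be the set of points of $(0,1)$ which are $\mathbf n$-mediated over $\{0,1\}$. The next result is essentially known [15], [23]. We include a proof.

PROPOSITION 2.2. (a) *Let $S$ be mediated over $\Delta$, and let $M=|S\setminus\Delta|$. There is an integer $q$, $1\le q\le2^M$, such that $qs$ is an integer combination of points of $\Delta$ for every $s\in S$.*

(b) *If every $n_k=2$, then $F(\mathbf n)=\{p/q:\ 0<p<q\le2^N\}$.*

(c) *Always $F(\mathbf n)\subset\{p/(2q):\ 0<p<2q,\ q\le2^{n-2}\}$, and equality holds if $N=1$.*

*Proof.* (a) For each $s\in S\setminus\Delta$ fix distinct parents $s',s''\in S$ with $2s=s'+s''$. In the unknowns $s$, these equations have matrix $2I-Q$, where $Q$ is nonnegative and integral. Now $Q/2$ is the transition matrix of the walk which moves to a random parent and stops in $\Delta$. This walk can reach $\Delta$ from every point: take a linear form which is injective on $S$, and always choose the parent with the larger value. So $Q/2$ has spectral radius less than 1, and

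$$q=\det(2I-Q)=2^M\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}\,(Q/2)^j}{j}\Big)\in(0,2^M].$$

Cramer's rule gives (a).

Next we show that, if $0<p<q\le2^M$, then $a=p/q$ lies in a set mediated over $\{0,1\}$ with at most $M$ points other than $0$ and $1$. Place the masses $q-p$, $p$, $2^M-q$ at $0$, $1$, $a$. Their total is $2^M$ and their mean is $a$. Repeat the following step $M$ times. If two masses are odd, say $\mu_1\le\mu_2$ at $u_1,u_2$, replace them by $2\mu_1$ at $(u_1+u_2)/2$ and $\mu_2-\mu_1$ at $u_2$. All three masses are now even; halve them.

The mean never changes, and at the end all the mass is at $a$. The step which first concentrates the mass at one point exhibits $a$ as the midpoint of distinct $u_1,u_2$. So $0$, $1$ and the midpoints formed from distinct points make up the required set.

(b) Each $W_k$ has at most one midpoint of distinct points. So (a) gives one inclusion, and the construction gives the other.

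(c) Let $a\in F(\mathbf n)$. The set $W=\bigcup W_k$ is mediated and has at least two points. Hence it contains $0$, $1$ and at most $n-2$ other points. Apply (a) to $W$, and recall that $a$ is the midpoint of two of its points. Conversely, $p/(2q)$ is the midpoint of $0$ and $p/q$ if $p\le q$, and of $(p-q)/q$ and $1$ if $p>q$. Use the construction with $M=n-2$, or the set $\{0,1\}$ if $p=q$. □

## 3. *Feasible Curves.*

In this section we show that the exponents of a feasible curve can be moved, subject only to midpoint inequalities. Recall that the Newton polytope of a polynomial is the convex hull of its exponent vectors.

PROPOSITION 3.1. *Let $p(y)=\sum c_wy^w$ be hyperbolic on $\mathbb R^J$ with cone $\Lambda$, and let $u$ be a vertex of its Newton polytope. Suppose that $\Lambda$ meets*

$$U=\Big\{y>0:\ \sum_{w\ne u}|c_w|\,y^{w-u}<|c_u|\Big\}.$$

*Then $U\subset\Lambda$. Moreover, the cone $\Phi=\{\phi:\ \phi u\le\phi w\text{ whenever }c_w\ne0\}$ is defined by inequalities of the two forms*

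$$\phi_l\ge\phi_i\quad(l\ne i),\qquad\qquad 2\phi_l\ge\phi_i+\phi_j\quad(i\ne j,\ u_i>0,\ u_j>0). \tag{3.1}$$

*Proof.* The set $U$ is convex in the variables $\log y_j$, and $p$ has no zero on it. So $U\subset\Lambda$.

The cone $\Phi$ is defined by the inequalities $\phi d\ge0$, where $d$ runs over the primitive integer directions of the edges leaving $u$. Fix such a $d$. Write $d=d^+-d^-$, with $d^\pm\ge0$ of disjoint supports. As $p$ is homogeneous, $d^+$ and $d^-$ have the same coordinate sum $D\ge1$. Let $u+\nu d$ be the other end of the edge. Then $u\ge\nu d^-$, and the terms of $p$ on the edge add up to

$$p_d(y)=\text{const}\cdot y^{u-\nu d^-}\prod_{\iota=1}^{\nu}\big(y^{d^+}-\zeta_\iota\, y^{d^-}\big),\qquad \zeta_\iota\in\mathbb C\setminus\{0\}.$$

Choose $\phi$ whose minimum over the polytope is attained exactly on this edge. Then $t^{-\phi u}p(yt^\phi)\to p_d(y)$ as $t\downarrow0$.

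Let $y_j=1$ on the support of $d^-$, and $y_j=\varepsilon$ elsewhere, so that $y^d=\varepsilon^D$. If $\varepsilon>0$ is small, then $p_d(y)\ne0$, and $yt^\phi\in U\subset\Lambda$ for small $t$. So $\lambda\mapsto p((x+\lambda y)t^\phi)$ has only real roots for every real $x$. By continuity of roots, the same is true of $p_d(x+\lambda y)$ and of each of its factors. Take $x$ to vanish on the support of $d^-$, and let $\varepsilon\downarrow0$. We find that

$$x^{d^+}-\zeta_1\lambda^D$$

has only real roots in $\lambda$, for all real $x$.

This forces $D\le2$. If $D=1$, we have the first form in (3.1). If $D=2$, then $x^{d^+}$ cannot take both signs, so it is a square $x_l^2$. Since $d$ is primitive, $d^-$ then has two distinct entries $i,j$ equal to 1. Finally $u_i,u_j>0$, because $u\ge d^-$. □

The next result replaces a point over $\mathbb H$ by a real curve with monomial coordinates.

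PROPOSITION 3.2. *Let $\Lambda$ be a semialgebraic convex cone, and let $z=\sum_{j=1}^J\eta_jb_j\in\Lambda_{\mathbb H}$. Suppose that the $b_j$ are real and that $\eta_j$ has lowest term $T^{s_j}$, with the $s_j$ distinct. Let $\psi\in\mathbb R^J$ be sufficiently close to $(s_j^2)_j$. Then, for each sufficiently large real $L$,*

$$\sum_j\exp(L\psi_j)\,t^{s_j}b_j\in\Lambda\quad\text{for all small }t>0 .$$

*Proof.* Let $a_i(s)=\psi_i+2s_i(s-s_i)$. Then $a_i(s_i)=\psi_i$, while $a_i(s_j)<\psi_j$ for $j\ne i$. By (2.3), $\Lambda_{\mathbb H}$ contains the points

$$z^i=\exp(La_i(0))\,\sigma_{\exp(2Ls_i)}(z)=\sum_jM_{ij}\exp(L\psi_j)\,T^{s_j}b_j .$$

Here $M_{ij}$ differs from $\exp\big(L(a_i(s_j)-\psi_j)\big)$ by an infinitesimal. For large $L$, each entry of $M-I$ has absolute value at most $1/(4J)$. The system $\sum_i\theta_iM_{ij}=1$, $j=1,\dots,J$, then has a solution over $\mathbb H$, and $|\theta_j-1|\le\frac14\max_i|\theta_i|$. So all $\theta_j>0$. Therefore

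$$\sum_j\exp(L\psi_j)T^{s_j}b_j=\sum_i\theta_iz^i\in\Lambda_{\mathbb H}.$$

This is a finite sum, so we may replace $T$ by a small real $t$. □

We can now prove the alternative on which the classification rests.

PROPOSITION 3.3. *Let $\Lambda$ be a cone of type $\mathbf n$, and let $z\in\Lambda_{\mathbb H}$. Let $\ell_0,\dots,\ell_r,\gamma$ be real linear forms whose values at $z$ are positive, with distinct orders $\omega_0,\dots,\omega_r,\alpha$. Suppose that $\alpha$ is not $\mathbf n$-mediated over $\Delta=\{\omega_0,\dots,\omega_r\}$. Then, for each small $\delta>0$, there are a real curve $z(t)\in\Lambda$, $0<t\le1$, and constants $\kappa_i,\kappa>0$ such that*

$$\ell_i(z(t))=\kappa_it^{\omega_i}\quad(0\le i\le r),\qquad \gamma(z(t))=\kappa t^{\alpha-\delta}. \tag{3.2}$$

*Proof.* Let $V\subset\mathbb H$ be the real span of the coordinates of $z$. Elements of distinct orders are independent, so only finitely many orders $s_1,\dots,s_J$ occur in $V$. Choose $\eta_j\in V$ with lowest term $T^{s_j}$. Cancelling lowest terms shows that the $\eta_j$ form a basis of $V$. We may include among them positive multiples of $\ell_0(z),\dots,\ell_r(z),\gamma(z)$.

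Write $z=\sum\eta_jb_j$ with real $b_j$. By the independence of the $\eta_j$, each of the given forms, evaluated at $\sum y_jb_j$, is a positive multiple of the corresponding coordinate $y_j$.

Let $h_k$ be the polynomials which define $\Lambda$, and put $p_k(y)=h_k(\sum y_jb_j)$. Choose $\psi$ as in Proposition 3.2, with coordinates independent over $\mathbb Q$. Among the exponents $w$ of $p_k$ which minimize $sw$, exactly one maximizes $\psi w$. Call it $u^k$. It is a vertex of the Newton polytope. Let $U_k$ and $\Phi_k$ be the sets attached to it in Proposition 3.1, and note that $s\in\Phi_k$.

Take $L$ large and then $t_1>0$ small. The point $\bar y=(\exp(L\psi_j)t_1^{s_j})_j$ lies in every $U_k$, and $\sum\bar y_jb_j\in\Lambda$ by Proposition 3.2. So $p_k$ is hyperbolic with respect to $\bar y$, its cone is the preimage of the cone of $h_k$, and Proposition 3.1 applies. If $\phi\in\Phi_k$ and $0<t\le1$, then $\bar yt^\phi\in U_k$. Consequently

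$$\sum_j\bar y_jt^{\phi_j}b_j\in\Lambda\qquad\text{for }\phi\in\bigcap_k\Phi_k,\quad 0<t\le1. \tag{3.3}$$

Let $W_k=\{s_j:u^k_j>0\}$, so that $|W_k|\le\deg h_k$. Since the $s_j$ are distinct, the only inequalities (3.1) which are active at $s$ are of the second form. For these, $2s_l=s_i+s_j$ with $s_i\ne s_j$ in one $W_k$, and necessarily $k\le N$.

Start with the set $\{s_1,\dots,s_J\}$. For as long as possible, delete a point outside $\Delta$ which is not the midpoint of two distinct remaining points of a single $W_k$. If $\alpha$ survived, then the remaining parts of $W_1,\dots,W_N$ would satisfy (2.4). So $\alpha$ is deleted.

Put $\chi_j=2^{-\iota}$ if $s_j$ is the $\iota$-th point deleted, and $\chi_j=0$ if it survives. For every active inequality,

$$2\chi_l\le\chi_i+\chi_j .$$

This is clear if $s_l$ survives. Otherwise $s_i$ or $s_j$ was deleted before $s_l$, and it again holds. Therefore $\phi=s-\varepsilon\chi$ lies in every $\Phi_k$ for all small $\varepsilon>0$. This $\phi$ leaves the exponents $\omega_i$ unchanged and lowers $\alpha$. Now (3.3) gives (3.2). □

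In the other direction, every mediated point comes from a semidefinite program. Let $\Delta_r$ consist of $0$ and the unit vectors $\mathbf i_1,\dots,\mathbf i_r$ of $\mathbb R^r$. We use the convention $0^0=1$.

PROPOSITION 3.4. *Let $a$ and $W_1,\dots,W_N$ satisfy* (2.4) *with $\Delta=\Delta_r$. For $e\ge0$, the maximum of $x_a$ subject to*

$$\big[x_{(w+w')/2}\big]_{w,w'\in W_k}\succeq0\quad(k\le N),\qquad x_0\le1,\qquad x_{\mathbf i_j}\le e_j\quad(j\le r) \tag{3.4}$$

*is $e^a$. Here there is one variable $x_s$ for each index $s$ which occurs.*

*Proof.* All indices lie in the convex hull of $\Delta_r$, and $x_s=e^s$ is feasible. For the upper bound we may assume $e>0$, by monotonicity and the continuity of $e^a$.

Let $x$ be feasible, and let $\rho$ be the maximum of $x_s/e^s$ over $\{a\}\cup\bigcup W_k$. Suppose that $\rho>1$, and let $s$ be an extreme point of the set of maximizers. Then $s\notin\Delta_r$, so $s$ is the midpoint of distinct $w,w'$ in some $W_k$. A $2\times2$ minor gives

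$$\rho^2\le(x_w/e^w)(x_{w'}/e^{w'}),$$

and both factors lie in $[0,\rho]$. So $w$ and $w'$ are maximizers, contrary to the choice of $s$. □

## 4. *Pricing Vital Resources.*

Fix a direction $e\in\mathbb R^m$, whose entries may have either sign. Suppose that $v(te)$ is finite for all small $t\ge0$. By convexity,

$$v_0=\lim_{t\downarrow0}v(te)$$

exists and is finite. It equals $v(0)$ if (P) has no duality gap.

THEOREM 4.1. *Let* (P) *have type $\mathbf n$, and let $v(te)$ be finite for all small $t\ge0$. Then either $v(te)$ is affine for small $t>0$, or there are $\pi>0$ and $\alpha\in F(\mathbf n)$ such that one of the following holds as $t\downarrow0$:*

$$v(te)=v_0-\pi t^\alpha+o(t^\alpha); \tag{4.1}$$

$$v(te)=v_0-\lambda t+\pi t^{1/\alpha}+o(t^{1/\alpha})\quad\text{for some }\lambda\in\mathbb R. \tag{4.2}$$

*Conversely, every $\alpha\in F(\mathbf n)$ occurs in each of* (4.1) *and* (4.2), *with $v_0=v(0)$, for a program with linear constraints and matrix inequalities of orders at most $n_1,\dots,n_N$.*

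*In particular,* (1.1) *always holds. For one matrix inequality of order $n$, or one hyperbolic constraint of degree $n$, the possible $\alpha$ are exactly the fractions $p/(2q)\in(0,1)$ with $q\le2^{n-2}$. For $N$ second-order cone constraints they are exactly the fractions $p/q\in(0,1)$ with $q\le2^N$.*

*Proof.* The function $v(te)$ is semialgebraic, so it has a Puiseux expansion for small $t>0$. Suppose that it is not affine. Let $\beta>0$ be the least exponent other than $0$ and $1$ which occurs. By convexity, its coefficient is negative if $\beta<1$ and positive if $\beta>1$. This gives (4.1) with $\alpha=\beta$, or (4.2) with $\alpha=1/\beta$. We must show that $\alpha\in F(\mathbf n)$. Let $\Lambda$ be as in (2.2), with $r=1$ and $e^1=e$.

Suppose that (4.1) holds, and put $\gamma=v_0\tau_0-cx$. For each small $t>0$ there is a point of $\Lambda$ with

$$\tau_0=1,\qquad\tau_1=t,\qquad \tfrac12\pi t^\alpha<\gamma<2\pi t^\alpha .$$

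Since $\alpha$ is rational, this statement transfers to $\mathbb H$, where we take $t=T$. If $\alpha\notin F(\mathbf n)$, then Proposition 3.3 gives a real curve in $\Lambda$ with $\tau_0=\kappa_0$, $\tau_1=\kappa_1t$ and $\gamma=\kappa t^{\alpha-\delta}$. After division by $\kappa_0$, this contradicts (4.1).

Suppose that (4.2) holds, and put $\ell=cx-v_0\tau_0+\lambda\tau_1$. In the same way we get a point of $\Lambda_{\mathbb H}$ at which $\tau_0,\ell,\tau_1$ are positive, of orders $0,\beta,1$. If $1$ is not $\mathbf n$-mediated over $\{0,\beta\}$, then Proposition 3.3 gives a real curve in $\Lambda$ with

$$\tau_0=\kappa_0,\qquad\ell=\kappa_1t^\beta,\qquad\tau_1=\kappa t^{1-\delta},\qquad 0<\delta<1 .$$

But (4.2) implies that $\ell/\tau_0\ge\frac12\pi(\tau_1/\tau_0)^\beta$ on this curve for small $t$, which is impossible. Dividing the sets in (2.4) by $\beta$, we get $\alpha\in F(\mathbf n)$.

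For the converse, use Proposition 3.4 with $r=1$ and $a=\alpha$. Minimizing $-x_\alpha$ subject to (3.4), with $x_1\le t$, gives the value $-t^\alpha$. If we replace $x_1\le t$ by $-x_\alpha\le-t$ and minimize $x_1$, we get $t^{1/\alpha}$. (Here $x_1\ge0$, since $1$ lies in some $W_k$.) The last assertions follow from Proposition 2.2, since a matrix inequality of order 2 is a second-order cone constraint. □

Thus the same set $F(\mathbf n)$ gives both the orders of the infinite prices and the orders of the errors in the finite ones.

We next find the coefficient $\pi$ in (4.1). With $\gamma$ as above, we have for small $t>0$

$$v_0-v(te)=\sup\{\gamma(z):\ z\in\Lambda,\ \tau_0=1,\ \tau_1=t\}. \tag{4.3}$$

Suppose that a nonzero $d\in\overline\Lambda$ has $\tau_0(d)=\tau_1(d)=0$ and $\gamma(d)\ge0$. Then $\gamma(d)=0$, because (4.3) is finite. By Proposition 2.1(b) we may pass to $Z/\mathbb Rd$ without changing (4.3). The type is preserved, since $h^d$ can be formed factor by factor. We repeat this until no such $d$ remains, and let $h$ be the polynomial of the resulting cone $\Lambda$. Then (4.3) is the maximum of $\gamma$ over the compact set

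$$K_t=\{z\in\overline\Lambda:\ \tau_0=1,\ \tau_1=t,\ \gamma\ge0\}.$$

A *scaling* consists of linear coordinates $y_0=\tau_0$, $y_1=\tau_1$, $y_2=\gamma$, $y_3,\dots$ on $Z$, together with real weights $s_j$, where $s_0=0$ and $s_1=1$. Let $h^*$ be the sum of the terms $c_wy^w$ of $h$ for which $sw$ is least. Suppose that

(4.4) there is $\bar y$ with $\bar y_0=\bar y_1=1$, $\bar y_2>0$ and $h^*(\bar y)\ne0$, such that $\bar yt^s\in\Lambda$ for all small $t>0$.

For a suitable $\mu$, the polynomials $t^{-\mu}h(yt^s)$ tend to $h^*$, and they are hyperbolic with respect to $\bar y$. By continuity of roots, $h^*$ is hyperbolic with respect to $\bar y$, and the eigenvalues converge uniformly on bounded sets. The cone $\Lambda^*$ of $h^*$ has type $\mathbf n$, since lowest terms can also be taken factor by factor. Consider the program

$$(P^*)\qquad\text{maximize } y_2\ \text{ over }\ K^*=\{y\in\overline{\Lambda^*}:\ y_0=y_1=1,\ y_2\ge0\}.$$

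It has the Slater point $\bar y$. We call the scaling *regular* if (4.4) holds and $K^*$ is bounded. The use of fixed weighted coordinates is analogous to Schulz's normal form for smooth convex functions of finite type [21].

THEOREM 4.2. *Suppose that* (4.1) *holds. Then a regular scaling exists. For every regular scaling, $\alpha=s_2$ and $\pi$ is the optimal value of* $(P^*)$.

*Proof.* Put $\hat K_t=\{y:yt^s\in K_t\}$. Under (4.4), convergence of the eigenvalues shows that

(4.5) each point of $K^*\cap\Lambda^*$ lies in $\hat K_t$ for all small $t$.

Also $K^*\cap\Lambda^*$ is dense in $K^*$, because it contains $\bar y$.

Let the scaling be regular. The sets $\hat K_t$ stay bounded as $t\downarrow0$. For otherwise a limit of normalized points would be a nonzero $d\in\overline{\Lambda^*}$ with $d_0=d_1=0$ and $d_2\ge0$, that is, a recession direction of $K^*$. All cluster points of the $\hat K_t$ lie in $K^*$. Together with (4.5), this gives

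$$t^{-s_2}\big(v_0-v(te)\big)=\max_{\hat K_t}y_2\ \longrightarrow\ \max_{K^*}y_2>0 .$$

This proves the second assertion.

For existence, let $\nu(\ell)$ be the leading exponent of the semialgebraic function $t\mapsto\max_{K_t}|\ell|$, where $\ell$ is a nonzero linear form. It is finite, because the $K_t$ with $0<t<t_0$ span $Z$ for every $t_0>0$. Put $\nu(0)=\infty$. Since $\nu(\ell+\ell')\ge\min\{\nu(\ell),\nu(\ell')\}$, the sets $\{\nu\ge\text{const}\}$ form a chain of subspaces.

The forms $\tau_0,\tau_1,\gamma$ have the distinct values $0,1,\alpha$. So they extend to a basis $y_j$ adapted to the chain. Put $s_j=\nu(y_j)$. Then the $\hat K_t$ stay bounded, and a nonzero combination of coordinates of one weight has $\nu$ equal to that weight.

Let $C$ be the set of limits, as $t\downarrow0$, of curves $y(t)$ with $y(t)t^s\in\overline\Lambda$. It is a convex cone, invariant under $y\mapsto y\rho^s$ for $\rho>0$. We claim that it has interior points.

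If not, its annihilator is a nonzero invariant subspace. So it contains a form $\ell\ne0$ which involves coordinates of only one weight. Choose a semialgebraic curve $z(t)\in K_t$ which maximizes $|\ell|$. Its coordinates are Puiseux series of orders at least $s_j$. Hence $z(t)t^{-s}$ converges to a point of $C$, and $\ell\ne0$ at that point. This contradiction proves the claim.

The same construction with $\ell=\gamma$ gives a point $(1,1,\pi,\dots)$ of $C$. Near it we choose $\bar y\in\operatorname{int}C$ with $\bar y_0,\bar y_1,\bar y_2>0$ and $h^*(\bar y)\ne0$. By homogeneity and invariance we can arrange that $\bar y_0=\bar y_1=1$. Now $\bar y$ is interior to a simplex with vertices in $C$. Replacing these vertices by the curves which tend to them, we see that $\bar yt^s\in\Lambda$ for small $t$. So (4.4) holds. Finally $K^*$ is bounded, by (4.5) and the boundedness of the $\hat K_t$. □

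*Remark 4.1.* The cone $\Lambda^*$ is invariant under $y\mapsto y\rho^s$. So $(P^*)$, with $y_1=t$ in place of $y_1=1$, has value exactly $\pi t^\alpha$. Its shadow price at $t=1$ is the finite number $\alpha\pi$. The marginal value in (P), after $t$ units have been bought, is asymptotic to this number times $t^{\alpha-1}$. We do not claim an efficient method for finding a regular scaling.

We now buy $r$ of the resources in independent amounts, and keep the others fixed. For $e\in\mathbb R^r$, let $G(e)=v(0)-v(e)$ be the gain.

THEOREM 4.3. *Let* (P) *have type $\mathbf n$, and let $v$ be finite and not constant on $[0,1]^r$. Then $\mathbb R^r_+$ is a finite union of $r$-dimensional polyhedral cones $\Sigma$ with the following property. For each $\Sigma$ there are a constant $C$ and a point $a$, $\mathbf n$-mediated over $\Delta_r$, such that*

$$C^{-1}e^a\le G(e)\le Ce^a\qquad\text{whenever }(-\log e_1,\dots,-\log e_r)\in\Sigma. \tag{4.6}$$

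*Conversely, if $a\ne0$ is $\mathbf n$-mediated over $\Delta_r$, then $G(e)=e^a$, $e\ge0$, for some semidefinite program of type $\mathbf n$.*

*Proof.* The converse is Proposition 3.4. For the direct part, note that $G$ is concave and nondecreasing, with $G(0)=0$. So $G(e')\ge\theta G(e)$ if $e'\ge\theta e$ and $0<\theta\le1$. Hence $G>0$ on $(0,1]^r$, and

$$\Gamma(\omega)=-\log G\big(\exp(-\omega_1),\dots,\exp(-\omega_r)\big)$$

is Lipschitz on $\mathbb R^r_+$.

We first obtain (4.6) with some rational $a$. Since $G$ is semialgebraic, it satisfies an identity $\sum_jQ_j(e)G(e)^j=0$ with finitely many nonzero polynomials $Q_j$. Let $M_j(e)$ be the largest absolute value of a term of $Q_j(e)$. As $e$ varies, the polynomials

$$\theta\mapsto Q_j(\theta_1e_1,\dots,\theta_re_r)/M_j(e)$$

stay in a compact set of nonzero polynomials. So does their product. Hence there is a point $\theta\in[\frac12,1]^r$ at which all their absolute values lie between two positive constants independent of $e$.

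At $(\theta_ie_i)_i$, the two largest terms of the identity have a bounded ratio. So, for some $i\ne j$, the number $G(e)^{j-i}$ is within a constant factor of $M_i(e)/M_j(e)$. It follows that there are a finite set $A\subset\mathbb Q^r$ and a constant $C_0$ such that the closed sets

$$\{\omega:\ |\Gamma(\omega)-a\omega|\le C_0\},\qquad a\in A, \tag{4.7}$$

cover $\mathbb R_+^r$.

The hyperplanes $(a-a')\omega=0$, for distinct $a,a'\in A$, cut $\mathbb R_+^r$ into $r$-dimensional rational cones. Let $\Sigma$ be one of them. Choose $\omega^0\in\Sigma$ with $|(a-a')\omega^0|>2C_0$ for all $a\ne a'$. On the connected set $\omega^0+\Sigma$ the sets (4.7) are disjoint, so one of them contains it. Since $\Gamma$ is Lipschitz, (4.6) holds on $\Sigma$ for the corresponding $a$.

It remains to show that $a$ is $\mathbf n$-mediated. We may assume that $a\notin\Delta_r$. Choose $\omega\in\operatorname{int}\Sigma$ with coordinates independent over $\mathbb Q$. Let $\Lambda$ be as in (2.2) for the $r$ chosen resources, and put $\gamma=v(0)\tau_0-cx$. For each $e$ as in (4.6), there is a point of $\Lambda$ with

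$$\tau_0=1,\qquad\tau=e,\qquad e^a/(2C)\le\gamma\le Ce^a .$$

As $\Sigma$ and $a$ are rational, this statement transfers to $\mathbb H$, where we take $e_i=T^{\omega_i}$. We get a point of $\Lambda_{\mathbb H}$ at which $\tau_0,\dots,\tau_r,\gamma$ are positive, with the distinct orders $0,\omega_1,\dots,\omega_r,a\omega$.

A curve satisfying (3.2) would contradict the upper bound in (4.6) for small $t$. So $a\omega$ is $\mathbf n$-mediated over $\{0,\omega_1,\dots,\omega_r\}$. By Proposition 2.2(a), the sets $W_k$ lie in the rational span of the $\omega_i$. The map $w\mapsto w\omega$ is a linear bijection from $\mathbb Q^r$ onto this span. Its inverse carries the $W_k$ to sets which satisfy (2.4) for $a$ and $\Delta_r$. □

COROLLARY 4.1. *Let $0\ne a\ge0$ and $\sum a_i\le1$. The set*

$$H_a=\{(e,\gamma):\ e\ge0,\ \gamma\le e^a\}$$

*is a projection of the feasible set of a program of type $\mathbf n$ if and only if $a$ is $\mathbf n$-mediated over $\Delta_r$. In that case linear constraints and matrix inequalities of orders at most $n_1,\dots,n_N$ suffice. Consequently, with linear constraints not counted:*

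(a) *For rational $a$, the least number of second-order cones, of any dimensions, which represent $H_a$ is the least value of $|S\setminus\Delta_r|$ over the sets $S\ni a$ mediated over $\Delta_r$.*

(b) *Let $r=1$, and let $a=p/q\in(0,1)$ be in lowest terms. The least number of second-order cones is $\lceil\log_2q\rceil$. The least order of a matrix inequality and the least degree of a hyperbolic constraint are both equal to*

$$\lceil\log_2q\rceil+1\ \ \text{ if $q$ is even},\qquad \lceil\log_2q\rceil+2\ \ \text{ if $q$ is odd}.$$

*Proof.* Given a representation, minimize $-\gamma$ subject to $(e',\gamma)\in H_a$ and $e'\le e$. This program has type $\mathbf n$ and gain $e^a$. The exponent in (4.6) is unique, since $\Sigma$ has interior points. So $a$ is $\mathbf n$-mediated. Conversely, add $e\ge0$ and $\gamma\le x_a$ to (3.4). Part (a) is the case $\mathbf n=(2,\dots,2)$, and (b) follows from Proposition 2.2. □

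*Example 4.1.* Consider [24, Example 4.1]: minimize $x_2$ subject to $\|x\|\le\sqrt2$ and $\sqrt2-x_1\le t$. With $y_2=-x_2$ and $y_3=\sqrt2\,\tau_0-x_1$, we have

$$h=y_0\,(2\sqrt2\,y_0y_3-y_3^2-y_2^2)\,(y_1-y_3).$$

The weights $(0,1,\frac12,1)$ delete only the term $y_3^2$ of the middle factor. Program $(P^*)$ maximizes $y_2\ge0$ subject to $y_2^2\le2\sqrt2\,y_3$ and $y_3\le1$. The scaling is regular, so $\alpha=\frac12$ and $\pi=2^{3/4}$. This agrees with the exact gain $(2\sqrt2\,t-t^2)^{1/2}$.

*Example 4.2.* A matrix inequality of order 2 allows only $\alpha=\frac12$. Order 3 allows $\frac14,\frac12,\frac34$. Order 4 allows the multiples of $\frac18$ and of $\frac16$ in $(0,1)$. For instance, the maximum of $x_1$ subject to

$$\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0,\qquad x_3\le t$$

is $t^{1/3}$. No program with one matrix inequality of order 3 has a gain of this order, however many variables and linear constraints it has.

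*Example 4.3.* Let $W_1=\{(1,0),(0,1)\}$, $W_2=\{(0,0),(\frac12,\frac12)\}$ and $a=(\frac14,\frac14)$. Then (3.4) is a program with two second-order cones and gain $(e_1e_2)^{1/4}$. Each resource is worthless alone, while the two together have infinite marginal value.

To summarize, the types of the constraints restrict an infinite shadow price to a finite list of orders, and every order on the list occurs. The list is generated by midpoints, for one resource or for several. Along a fixed direction, the coefficient of the price is the value of a program which satisfies Slater's condition.

## REFERENCES

[1] X. Allamigeon, S. Gaubert, and M. Skomra, *Tropical spectrahedra*, Discrete and Computational Geometry *63* (2020), 507-548.

[2] S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, SIAM Journal on Applied Algebra and Geometry *6* (2022).

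[3] V. Blanco and M. Martínez-Antón, *On minimal extended representations of generalized power cones*, SIAM Journal on Optimization *34* (2024).

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[6] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[7] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications *83* (1981), 495-530.

[8] P. Brändén, *Polynomials with the half-plane property and matroid theory*, Advances in Mathematics *216* (2007), 302-320.

[9] Y.-L. Cheung and H. Wolkowicz, *Sensitivity analysis of semidefinite programs without strong duality*, technical report, University of Waterloo, 2014.

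[10] G. Codenotti, S. Gardoll, and T. Theobald, *Combinatorics and preservation of conically stable polynomials*, Journal of Algebraic Combinatorics *58* (2023).

[11] A. J. Engler and A. Prestel, *Valued Fields*, Springer, Berlin, 2005.

[12] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, SIAM Journal on Applied Algebra and Geometry *2* (2018), 126-139.

[13] L. Gårding, *An inequality for hyperbolic polynomials*, Journal of Mathematics and Mechanics *8* (1959), 957-965.

[14] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, *Optimal error bounds in the absence of constraint qualifications with applications to the p-cones and beyond*, arXiv:2109.11729.

[15] Y. Morenko, A. Vinel, Z. Yu, and P. Krokhmal, *On p-norm linear discrimination*, European Journal of Operational Research *231* (2013), 784-789.

[16] M. Nishijima, G. Li, and B. F. Lourenço, *Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness*, arXiv:2608.09013.

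[17] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, arXiv:2103.00041.

[18] J. Renegar, *Hyperbolic programs, and their derivative relaxations*, Foundations of Computational Mathematics *6* (2006), 59-79.

[19] B. Reznick, *Forms derived from the arithmetic-geometric inequality*, Mathematische Annalen *283* (1989), 431-464.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[21] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana University Mathematics Journal *40* (1991), 1267-1275.

[22] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization *10* (2000), 1228-1248.

[23] J. Wang, *Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation*, SIAM Journal on Optimization *34* (2024).

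[24] H. Wolkowicz, *Shadow prices for an unstable convex program*, Utilitas Mathematica *18* (1980), 119-139.
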